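# A Short Proof of the Sample Complexity Bound for Storage Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Tan and Yu bound the price of operating a battery from demand samples instead of demand distributions. Their main theorem says that $O(\epsilon_2^{-3}\log\frac1\delta)$ samples bring sample-based dynamic programming (SDP) within $O(n\epsilon_1+n\epsilon_2)$ of the optimal cost over $n$ slots. We give a short, self-contained proof. It rests on one observation: a decision made for one storage level and demand can be clipped to suit another, at an extra cost proportional to their difference. A telescoping sum and Hoeffding's lemma then finish the argument. The proof needs only $O(\epsilon_2^{-2}\log\frac1\delta)$ samples per slot, with a constant independent of $n$. SDP presupposes that its cost tables are convex and non-increasing, and we add one step that enforces this. The step changes nothing when the presupposition holds, and a three-slot example shows that the theorem is false without such a repair.**

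***Index Terms*—Storage Control, Sample Complexity, Dynamic Programming, Threshold Policy.**

## I. Introduction

A consumer who faces time-of-use prices can save money by charging a battery in cheap slots and discharging it in expensive ones. The right amount to store depends on future demand, which is known only through past records. It is therefore natural to ask how many records are needed for nearly optimal control.

Wang, Tan and Yu [1] address this question for SDP. The algorithm rounds storage levels to a grid of width $\epsilon_1$, rounds the demand samples to a grid of width $\epsilon_2$, and computes two thresholds per slot by backward recursion. Their Theorem IV.4 states that $O(\epsilon_2^{-3}\log\frac1\delta)$ samples give an excess cost of $O(n\epsilon_1+n\epsilon_2)$ with probability at least $1-\delta$.

To our knowledge, theirs is the only earlier proof. It first establishes the structure of the optimal policy, and then passes from that policy to SDP through four comparisons. Its statistical core is a generalization theorem for product distributions [2].

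We avoid this chain by measuring every policy against the tables that SDP itself computes. These tables nearly satisfy the Bellman equation of the true problem. Hence no policy can cost much less than they predict, and SDP cannot cost much more. Table I compares the two arguments.

| | Proof in [1] | This proof |
|---|---|---|
| Structure of the true optimal policy | Established first | Not used |
| Comparison of policies | Four successive bounds | One telescoping sum |
| Probabilistic input | Theorem 1 of [2] | Hoeffding's lemma |
| Samples per slot that the argument needs | $O(n\epsilon_2^{-3}\log\frac1\delta)$ | $O(\epsilon_2^{-2}\log\frac1\delta)$ |

TABLE I: The two proofs of the sample complexity bound

Section II reviews earlier work and Section III gives the model. Section IV contains the algorithm and the whole proof. Section V shows why the algorithm needs a repair, and Section VI concludes.

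## II. Related Work

### A. Storage Control

The model goes back to van de Ven *et al.* [3], who derived two-threshold policies from convexity of the cost-to-go. Our Lemma IV.2 and the convexity part of Lemma IV.1 are that standard argument, which also underlies [1]. Keeping an approximate value function in its correct shape is an established device in approximate dynamic programming; see Nascimento and Powell [4] for storage problems.

### B. Sample Complexity

Guo *et al.* [2] show that $O(nk\epsilon^{-2}\log\frac1\delta)$ samples suffice to learn a product of $n$ distributions with $k$ atoms each. They use the Hellinger distance and a vector Bernstein inequality. Applied as in [1], their theorem leaves a factor $n$ in the sample size, although the statement in [1] displays none.

For base-stock inventory control, Xie, Ma and Xin [5] obtain horizon-free bounds through the fat-shattering dimension. Qin, Simchi-Levi and Zhu [6] give a high-probability version and a matching lower bound. Han *et al.* [7] recover the rate up to logarithms by tracking derivatives through the dynamic program. These inventory models have no charging limits or conversion losses.

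Our general plan is a known one. Summing one-step model errors is the idea of the simulation lemma [8]. Bounding such errors by a Lipschitz constant times a Wasserstein distance appears in Müller [9], Bozkurt *et al.* [10], and Zhou, Song and Yüksel [11]. Using convexity of the exponential to average dependent deviations goes back to Hoeffding [12] and is also done in [6].

### C. Our Contribution

- We show by a clipping argument that the Lipschitz constants of the storage problem do not grow with the horizon.
- We deduce the main theorem of [1] with explicit constants and fewer samples, keeping all losses and constraints of the model.
- We identify the step that the pseudocode of [1] needs when the battery leaks, and show that it is inactive whenever the tables have the shape assumed there.

## III. Model

There are $n$ slots with known prices $p_i\in[0,\overline p]$. The demands $d_i\in[0,\overline D]$ are independent, with distribution functions $D_i$ and joint law $\boldsymbol D$. The battery has capacity $\overline C$, speed limits $\overline A_c,\overline A_d$, and efficiencies $\gamma,\mu_c,\mu_d\in(0,1]$. Its initial level $C_1\in[0,\overline C]$ is fixed.

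In slot $i$ the operator sees the level $x=C_i$ and the demand $d=d_i$. It buys $A_1\ge0$ for direct use, buys $A_2\in[0,\overline A_c]$ for charging, and discharges $A_3\in[0,\overline A_d]$. With net charge $z=\mu_cA_2-A_3$, the constraints are

$$A_1+\mu_dA_3=d,\qquad 0\le x+z\le\overline C,\qquad C_{i+1}=\gamma(x+z).$$

The bill for the slot is $p_i(A_1+A_2)$.

The attainable net charges form an interval containing $0$:

$$Z(x,d)=\{z:\ -\overline A_d\le z\le\mu_c\overline A_c,\quad 0\le x+z\le\overline C,\quad d+\mu_dz\ge0\}.\tag{1}$$

Put $\phi(z)=\max\{z/\mu_c,\ \mu_dz\}$. Then $A_1+A_2=d+A_2-\mu_dA_3\ge d+\phi(z)\ge0$. The first inequality is an equality when $A_2A_3=0$, and every $z\in Z(x,d)$ can be realized in this way. We may therefore take the decision to be the next level $c$, with feasible set and bill

$$U(x,d)=\gamma\,(x+Z(x,d)),\qquad g_i(c,x,d)=p_i\,[\,d+\phi(c/\gamma-x)\,].\tag{2}$$

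These formulas make sense for every $d\ge0$. They correspond to (7) and (8) of [1], with a sign and a factor $\mu_c$ restored from the constraints.

Let $H(A,\boldsymbol D)$ be the expected total bill of a non-anticipating policy $A$, and let $S$ be an optimal policy. The operator does not know $\boldsymbol D$. It has $N$ independent samples from each $D_i$, independent of the demands it will face. Constants in $O(\cdot)$ may depend on $\overline p$, $\overline D$ and the battery, but not on $n$.

## IV. Theory and Algorithm

We first study a single slot, then describe SDP, and then prove the bound.

### A. One Slot: Clipping and the Double-Threshold Structure

Set $L=\overline p/\mu_c$. Let $\mathcal K$ be the class of convex functions $f$ on $[0,\overline C]$ with slopes in $[-L,0]$. The slope condition can be written as

$$f(y')-f(y)\le L\,(y-y')^+\qquad\text{for all }y,y'.\tag{3}$$

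Fix a slot $i$ and a future cost $f\in\mathcal K$, and define

$$Q(x,d)=\min_{z\in Z(x,d)}\big\{p_i[d+\phi(z)]+f(\gamma(x+z))\big\}=\min_{c\in U(x,d)}\big\{g_i(c,x,d)+f(c)\big\}.\tag{4}$$

**Lemma IV.1.** *For every $d$ we have $Q(\cdot,d)\in\mathcal K$. For every $x$ the function $Q(x,\cdot)$ is $\overline p$-Lipschitz.*

*Proof.* The objective and the constraints are jointly convex in $(x,z)$, so $Q(\cdot,d)$ is convex. Everything else follows from

$$Q(x',d')-Q(x,d)\le L\,(x-x')^++\overline p\,|d-d'|.\tag{5}$$

To prove (5), let $z$ be optimal at $(x,d)$. At $(x',d')$ use the point $z'$ of $Z(x',d')$ nearest to $z$. Since $z$ already obeys the speed limits, either $z'=z$ or one of the other three constraints in (1) stops it. In each case we bound the increase of the bill and, by (3), the increase of $f$.

| Case | Bill rises by at most | $f$ rises by at most |
|---|---|---|
| $z'=z$ | $\overline p\,\lvert d-d'\rvert$ | $L(x-x')^+$ |
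| $z'<z$ and $x'+z'=\overline C$ (battery full) | $\overline p\,\lvert d-d'\rvert$ | $0$ |
| $z'>z$ and $d'+\mu_dz'=0$ (nothing bought) | $0$ | $L(x-x')^+$ |
| $z'>z$ and $x'+z'=0$ (battery empty) | $\overline p\,\lvert d-d'\rvert+L(z'-z)$ | $L(x+z)$ |

In the last row $(z'-z)+(x+z)=x-x'$. Thus every row gives (5). □

Let $s_i^-=p_i/(\gamma\mu_c)$ and $s_i^+=p_i\mu_d/\gamma$, so that $s_i^-\ge s_i^+$. Write $\Pi_I(y)$ for the point of an interval $I$ nearest to $y$.

**Lemma IV.2.** *Suppose that $\beta^-\le\beta^+$ and that $\beta^\pm$ minimizes $f(c)+s_i^\pm c$ on $[0,\overline C]$. Then the minimum over $c$ in (4) is attained at*

$$c^*(x,d)=\Pi_{U(x,d)}\big(\Pi_{[\beta^-,\beta^+]}(\gamma x)\big).\tag{6}$$

*Proof.* Up to additive constants, the objective is $f(c)+s_i^+c$ for $c\le\gamma x$ and $f(c)+s_i^-c$ for $c\ge\gamma x$. By convexity it is non-increasing to the left of $\Pi_{[\beta^-,\beta^+]}(\gamma x)$ and non-decreasing to the right. The nearest feasible point is therefore optimal. □

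Equation (6) is the double-threshold rule (11) of [1].

### B. Sample-Based Dynamic Programming (SDP)

Let $\Gamma$ be the set of multiples of $\epsilon_1$ in $[0,\overline C]$. Round each sample up to a multiple of $\epsilon_2$, and let $E_i$ be the empirical distribution function of the rounded samples of slot $i$.

**Algorithm 1 (SDP).** Set $G_{n+1}=0$. For $i=n,\dots,1$:

1. Let $\beta_i^\pm$ be the least grid point $j<\max\Gamma$ with $G_{i+1}(j)-G_{i+1}(j+\epsilon_1)\le s_i^\pm\epsilon_1$. If there is none, take $\max\Gamma$.
2. Let $c_i^*(x,d)$ be given by (6) with these thresholds. Round it to a multiple $c_i(x,d)$ of $\epsilon_1$, upward if $c_i^*(x,d)<\gamma x$ and downward otherwise.
3. For $j\in\Gamma$, set $T_i(j)=\mathbb E_{d\sim E_i}\big[g_i(c_i(j,d),j,d)+G_{i+1}(c_i(j,d))\big]$.
4. Let $G_i$ be the largest function in $\mathcal K$ that is at most $T_i$ on $\Gamma$.

In operation, SDP moves to the level $c_i(C_i,d_i)$. If rounding has made that level infeasible, it moves to the nearest feasible one.

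The function in Step 4 exists because $\mathcal K$ contains the constants and is closed under bounded suprema. It is linear between grid points and constant after the last one, since interpolating a member of $\mathcal K$ in this way keeps it in $\mathcal K$ and can only raise it. Consequently the thresholds of Step 1 satisfy the hypothesis of Lemma IV.2 with $f=G_{i+1}$.

*Remark 1:* Steps 1–3 are Algorithm 2 of [1], with the sign in its threshold test corrected. That algorithm takes $G_i=T_i$ and treats this table as convex and non-increasing. The Appendix shows that Step 4 leaves every such table unchanged, and that all tables are of this kind when $\gamma=1$. For $\gamma<1$, rounding can destroy convexity, and the bound can then fail without Step 4 (Section V).

### C. Sample Complexity of SDP

**Theorem IV.1.** *Let $\epsilon_1,\epsilon_2>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

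$$H(SDP,\boldsymbol D)-H(S,\boldsymbol D)\le n\overline p\left(\frac{5\epsilon_1}{\gamma\mu_c}+2\epsilon_2+\overline D\sqrt{\frac{2\ln(2/\delta)}{N}}\right).\tag{7}$$

*In particular, $N\ge\epsilon_2^{-2}\ln(2/\delta)$ samples per slot give an excess cost of $O(n\epsilon_1+n\epsilon_2)$.*

This contains Theorem IV.4 of [1], because $\epsilon_2^{-2}\ln\frac2\delta\le2\epsilon_2^{-3}\ln\frac1\delta$ for $\epsilon_2\le1$ and $\delta\le\frac12$.

We bound the grid error in Lemma IV.3 and the sampling error in Lemma IV.4, and then sum over the slots. Let $Q_i$ be the function (4) with $f=G_{i+1}$, and put

$$\eta=\frac{L\epsilon_1}{\gamma},\qquad W_i=\int_0^\infty|D_i(t)-E_i(t)|\,dt .$$

**Lemma IV.3.** *For all $i$, $x$ and $d$:*

*(a) if $c\in[0,\overline C]$ is within $\epsilon_1$ of $c_i^*(x,d)$, then $|g_i(c,x,d)+G_{i+1}(c)-Q_i(x,d)|\le\eta$;*

*(b) $|G_i(x)-\mathbb E_{d\sim E_i}Q_i(x,d)|\le2\eta$.*

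*Proof.* As a function of $c$, the sum $g_i+G_{i+1}$ has slopes in $[-L,L/\gamma]$. By Lemma IV.2 it equals $Q_i(x,d)$ at $c_i^*(x,d)$. This proves (a).

Let $\Phi=\mathbb E_{d\sim E_i}Q_i(\cdot,d)$. Lemma IV.1 gives $\Phi\in\mathcal K$, and (a) gives $|T_i-\Phi|\le\eta$ on $\Gamma$. So $\Phi-\eta$ is a candidate in Step 4, whence $G_i\ge\Phi-\eta$. Conversely, if $j$ is the last grid point not above $x$, then

$$G_i(x)\le G_i(j)\le T_i(j)\le\Phi(j)+\eta\le\Phi(x)+2\eta.\qquad\square$$

The next proof uses Hoeffding's lemma [12]: a random variable $X\in[0,1]$ satisfies $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for all real $\lambda$.

**Lemma IV.4.** *Let $s=\sqrt{\ln(2/\delta)/(2N)}$. With probability at least $1-\delta$, we have $\sum_iW_i\le n(\epsilon_2+\overline Ds)$.*

*Proof.* Let $F_i$ be the empirical distribution function before rounding. Each sample moves by at most $\epsilon_2$, so $\int|E_i-F_i|\le\epsilon_2$. Hence $\sum_iW_i\le n(\epsilon_2+\overline DY)$, where $Y$ is the average of $|F_i(t)-D_i(t)|$ over $i\le n$ and $t\in[0,\overline D]$.

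Each $F_i(t)$ is the mean of $N$ independent indicators with expectation $D_i(t)$. By Hoeffding's lemma and $e^{|u|}\le e^u+e^{-u}$,

$$\mathbb E\,e^{\lambda|F_i(t)-D_i(t)|}\le2e^{\lambda^2/(8N)}\qquad(\lambda>0).$$

By Jensen's inequality, $\mathbb Ee^{\lambda Y}$ obeys the same bound. Markov's inequality with $\lambda=4Ns$ gives $\Pr(Y>s)\le2e^{-2Ns^2}=\delta$. □

*Proof of Theorem IV.1.* Fix the samples. If $q$ is Lipschitz and $F$ is a distribution function with bounded support in $[0,\infty)$, then $\mathbb E_Fq=q(0)+\int_0^\infty q'(t)(1-F(t))\,dt$. By Lemma IV.1, the means of $Q_i(x,\cdot)$ under $D_i$ and $E_i$ thus differ by at most $\overline pW_i$. Together with Lemma IV.3(b), this yields

$$\big|\mathbb E_{d\sim D_i}Q_i(x,d)-G_i(x)\big|\le r_i:=2\eta+\overline pW_i\qquad\text{for all }x.\tag{8}$$

Run any policy on the true demands, and let $B_i$ be its bill in slot $i$. The level $C_i$ is independent of $d_i$, so (4) and (8) give

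$$\mathbb E[B_i+G_{i+1}(C_{i+1})]\ \ge\ \mathbb E\,Q_i(C_i,d_i)\ \ge\ \mathbb E\,G_i(C_i)-r_i .$$

SDP always moves to within $\epsilon_1$ of the feasible level $c_i^*(C_i,d_i)$. For SDP, Lemma IV.3(a) and (8) therefore give

$$\mathbb E[B_i+G_{i+1}(C_{i+1})]\ \le\ \mathbb E\,Q_i(C_i,d_i)+\eta\ \le\ \mathbb E\,G_i(C_i)+r_i+\eta .$$

Sum over $i$. The $G$ terms telescope and $G_{n+1}=0$, so

$$H(S,\boldsymbol D)\ge G_1(C_1)-\sum_ir_i,\qquad H(SDP,\boldsymbol D)\le G_1(C_1)+\sum_ir_i+n\eta .$$

The excess cost is thus at most $5n\eta+2\overline p\sum_iW_i$, and Lemma IV.4 gives (7). □

### D. Value of Data and Computing Load

Each term of (7) is controlled by a separate parameter. An excess cost of $O(\alpha)$ per slot is reached with $\epsilon_1=\epsilon_2=\alpha$ and $N=\lceil\alpha^{-2}\ln(2/\delta)\rceil$, whatever the horizon. Refining either grid further costs computing time but calls for no additional data. Step 4 is a convex hull scan, linear in $|\Gamma|$, so the running time remains $O\big(n\overline C\,\overline D/(\epsilon_1\epsilon_2)\big)$ as in [1].

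## V. Numerical Example

This example, which is not needed for the proof, shows what happens if Step 4 is replaced by $G_i=T_i$. Take

$$n=3,\quad(p_1,p_2,p_3)=(1,1,32),\quad\gamma=\mu_c=\mu_d=\tfrac12,\quad\overline C=\overline A_c=\overline A_d=1,\quad C_1=0.$$

Let every demand equal $1$, and let $\epsilon_1=\epsilon_2=1/(4m)$ for a positive integer $m$. Then $E_i=D_i$ for every sample size.

In slot 3 the battery is emptied, so $T_3(j)=32-16j$. Since $16>s_2^-=4$, both thresholds of slot 2 equal $1$.

In slot 2, rule (6) sends the levels $0$ and $\epsilon_1$ to $\frac14$ and $\frac14+\frac{\epsilon_1}2$. Both are rounded to $\frac14$, which gives $T_2(0)=30$ and $T_2(\epsilon_1)=30-2\epsilon_1$. This first decrement is below $s_1^-\epsilon_1=4\epsilon_1$, so $\beta_1^-=0$.

The algorithm therefore does not charge in slot 1, and pays $1+2+28=31$. Charging at full speed in slots 1 and 2 gives $C_2=\frac14$ and $C_3=\frac38$, and costs $2+2+26=30$. The excess cost stays at least $1$ while $n\epsilon_1+n\epsilon_2\to0$.

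## VI. Conclusion and Discussion

The sample complexity of SDP follows from a single-slot fact, inequality (5). That inequality passes the slope bound $L$ unchanged from each slot to the preceding one, so grid errors and sampling errors simply add. Because only their sum matters, no union bound over slots, levels or policies is required.

Independence across slots is used once, to make $C_i$ independent of $d_i$. The case of correlated demands, raised in [1], is not covered by this argument.

## Appendix: Proof of the Claims in Remark 1

These two facts relate Algorithm 1 to the pseudocode of [1]. Theorem IV.1 does not depend on them.

**Lemma A.1.** *If $T_i$ is convex and non-increasing on $\Gamma$, then $G_i=T_i$ on $\Gamma$.*

*Proof.* We may assume $|\Gamma|\ge2$. It suffices to show that $T_i(0)-T_i(\epsilon_1)\le L\epsilon_1$, for then the interpolant of $T_i$ lies in $\mathcal K$.

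Fix $d$, and let $c=c_i(0,d)$ and $c'=c_i(\epsilon_1,d)$. If $\beta_i^-=0$, then $c=0$ and $c'\in\{0,\epsilon_1\}$. Otherwise $c$ and $c'$ are obtained by rounding down $\min\{\beta_i^-,\gamma\overline C,\gamma(x+\mu_c\overline A_c)\}$ at $x=0$ and $x=\epsilon_1$. In both cases $c'-c\in\{0,\epsilon_1\}$.

Now pass from $x=0$ to $x=\epsilon_1$. If $c'=c$, the bill drops by at most $L\epsilon_1$ and $G_{i+1}$ is unchanged. If $c'=c+\epsilon_1$, the bill does not drop, and $G_{i+1}$ drops by at most $L\epsilon_1$. Averaging over $d$ proves the claim. □

**Lemma A.2.** *If $\gamma=1$, then every $T_i$ is convex and non-increasing on $\Gamma$.*

*Proof.* Fix $d$. Consider the smaller battery obtained by rounding the capacity $\overline C$, the net charging limit $\mu_c\overline A_c$ and the discharging limit $\min\{\overline A_d,d/\mu_d\}$ down to multiples of $\epsilon_1$. For $j\in\Gamma$, the level $c_i(j,d)$ is exactly rule (6) for this battery. By Lemma IV.2, the quantity averaged in Step 3 is this battery's function $Q(j,d)$. It is convex and non-increasing in $j$ by Lemma IV.1, and hence so is its average $T_i$. □
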